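# Smoothing without leakage: minimax estimation in spatially varying coefficient models, uniformly over simply connected domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothers for complex domains are designed to avoid leakage across boundaries, but a convergence rate on one fixed domain cannot show that they succeed. We give guarantees whose constants do not depend on the domain. The setting is a spatially varying coefficient model with independent Gaussian errors of known variance $\sigma^2$, arbitrary fixed locations and covariates, and squared error of the regression surface at the $n$ observations. The locations are sorted along a Hilbert curve carried to the domain by a Riemann map, and polynomials in the original coordinates are fitted on consecutive blocks. On every bounded simply connected planar domain, a greedy choice of blocks attains the minimax risk over coefficient functions with bounded $m$th derivatives, up to a factor depending only on $m$ and the number of covariates. A penalized choice, computed in linear time after sorting, is minimax up to a factor of order $\log n$ over Sobolev balls of order $m$ and exponent $q$, whenever $mq>2$ and the fitted degree is at least $m-1$. We also obtain a test of stationarity. For domains with $H$ holes and $q>2$, the estimation bounds hold with $H\sigma^2/n$ added to the minimax risk. An example shows that fits on a fixed partition cannot avoid this term.

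**KEYWORDS:** complex domain, conformal map, leakage, minimax risk, piecewise polynomials, spatial nonstationarity

## 1 | INTRODUCTION

The relationship between a response and its covariates often changes from place to place. A spatially varying coefficient model (SVCM) describes such nonstationarity by

$$Y_i=\mathbf X_i^\top\boldsymbol\beta(\mathbf U_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf U_i$ is a location in a domain $\Omega\subset\mathbb R^2$, $\mathbf X_i=(1,X_{i1},\dots,X_{ip})^\top$, and $\boldsymbol\beta:\Omega\to\mathbb R^{p+1}$ is unknown (Brunsdon, Fotheringham, & Charlton, 1996; Gelfand, Kim, Sirmans, & Banerjee, 2003). Ordinary spatial smoothing is the case $p=0$.

Real domains have peninsulas, channels and holes. A smoother that averages across such features is said to leak. Finite element splines (Ramsay, 2002; Sangalli, Ramsay, & Ramsay, 2013), soap film smoothers (Wood, Bravington, & Hedley, 2008) and splines over triangulations (Lai & Wang, 2013) were developed to prevent this. Mu, Wang, and Wang (2018) brought triangulations to SVCMs. They proved a convergence rate for quasi-uniform triangulations and proposed a penalized estimator and tests of stationarity. More recently, Pyeon, Lim, and Jeong (2026) obtained adaptive rates with shape-regular triangulations of a fixed polygon. Bertin and Klutchnikoff (2026) found pointwise density estimation rates at singular boundary points.

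These results concern one domain as $n\to\infty$. On a fixed Lipschitz domain every Sobolev function extends to the plane, so leakage affects the constants and not the rate. To say that a method solves the leakage problem, one needs a comparison with the best possible method *on the given domain, for the given design and sample size*, with a constant that depends on none of them.

This paper proves such a comparison for every bounded simply connected domain, with no condition on the boundary, the locations or the covariates. The errors are Gaussian with known variance, and the loss is measured on the regression surface at the observations. Under a bound on the $m$th derivatives, the minimax risk is of order $\sigma^2N/n$, where $N$ is the number of blocks produced by a greedy rule (Theorem 1). One fast estimator is within a logarithm of optimal over a whole scale of Sobolev balls (Theorem 2). The same blocks give a goodness-of-fit test (Theorem 3). When the Sobolev exponent exceeds 2, each hole costs a bounded number of degrees of freedom.

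The main work is the lower bound. An arbitrary domain has no uniform Poincaré inequality or extension theorem. We show that, nevertheless, a function can be split across any conformal annulus with a universal bound on its derivatives. This turns every family of badly fitted blocks into a high-dimensional cube inside the parameter space.

Several ideas have antecedents. Partitions that equalize local errors go back to Birman and Solomyak (1967); see Kesseböhmer and Niemann (2021) for general measures on a cube and Evans and Harris (1993) for first-order problems on tree-like domains. Test functions on disjoint annuli were used by Korevaar (1993) and Grigor'yan, Netrusov, and Yau (2004). Koskela and Zhang (2016) and Nandi, Rajala, and Schultz (2019) cut simply connected domains and glued in constants or polynomials to prove density theorems. Eilers (2006) proposed smoothing after a conformal change of variables, whereas we use the map only to sort the locations. Padilla, Sharpnack, Scott, and Tibshirani (2018) reduced graph denoising to one dimension by an ordering. Finally, Neykov (2023) characterized minimax risks over bounded convex sets by local entropy. That abstract result does not say whether a local smoother attains them.

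Section 2 defines the ordering and the estimator, and Section 3 states the main theorem. Section 4 treats the penalized estimator and Section 5 the test. Section 6 gives two examples, and Section 7 concludes. All proofs are in the Supporting Information at the end.

## 2 | CONFORMAL ORDERINGS AND PIECEWISE POLYNOMIAL ESTIMATORS

Let $\Omega$ be bounded, open and connected, and let its complement have $H+1$ components. The distinct values of the $\mathbf U_i$ are called *sites*.

### 2.1 | Conformal orderings

We first assign the sites to simply connected *charts*. If $H=0$, the only chart is $G_0=\Omega$.

If $H\ge1$, take a minimum spanning tree of the components of $\mathbb R^2\setminus\Omega$ under Euclidean distance. Realize its edges by shortest segments $[a_h,b_h]$, $h=1,\dots,H$. Let $R_h(\vartheta)$ be the open rhombus with diagonal $[a_h,b_h]$ whose sides make the angle $\vartheta$ with that diagonal. Put

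$$G_0=\Omega\setminus\bigcup_h[a_h,b_h],\qquad G_h=R_h(30^\circ).$$

Sites in $R_h(10^\circ)$ are assigned to $G_h$, and all other sites to $G_0$. Section S3 verifies that these charts are simply connected subdomains of $\Omega$ and that $G_1,\dots,G_H$ are disjoint.

Let $\mathbb H$ be the upper half-plane. For each chart $G$, choose a conformal map $\varphi:\mathbb H\to G$ under which the preimages of its sites lie in $[0,1]^2$. A translation and dilation of $\mathbb H$ always achieves this. The Hilbert curve $\mathfrak h:[0,1]\to[0,1]^2$ is onto, preserves Lebesgue measure, and satisfies $|\mathfrak h(s)-\mathfrak h(s')|\le5|s-s'|^{1/2}$ (Sagan, 1994). Sort the sites of the chart by

$$\tau(\mathbf u)=\min\{s:\mathfrak h(s)=\varphi^{-1}(\mathbf u)\},$$

and concatenate the lists of the charts. An *interval* is a set of consecutive sites.

### 2.2 | Piecewise polynomial estimators

Let $\mathcal P_m$ be the space of $\mathbb R^{p+1}$-valued polynomials in $\mathbf u$ of degree less than $m$. Its dimension is $D_m=(p+1)m(m+1)/2$. For a set $I$ of sites, write

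$$\|f\|_I^2=\sum_{i:\,\mathbf U_i\in I}\{\mathbf X_i^\top f(\mathbf U_i)\}^2,\qquad \operatorname{dist}_I(f)=\min_{P\in\mathcal P_m}\|f-P\|_I .$$

The subscript is omitted when $I$ contains all sites. For a partition $\Pi$ of the sites, $\hat{\boldsymbol\beta}_\Pi$ is the least-squares fit of (1) by a separate element of $\mathcal P_m$ on each block.

Let $e$ be an increasing set function that vanishes on single sites. Its *greedy partition at level* $t>0$ is formed in each chart by starting at the first site, taking the longest interval with $e\le t$, and repeating from the next site.

## 3 | MINIMAX RESULTS

Let $|f|_{m,q,A}$ be the $L^q(A)$ norm of the array of $m$th derivatives of $f$. Define

$$\mathcal F=\{\boldsymbol\beta\in W^{m,q}_{\rm loc}(\Omega):|\boldsymbol\beta|_{m,q,\Omega}\le L\},\qquad 
\mathcal R_n=\inf_{\tilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta\in\mathcal F}\frac1nE\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2 .$$

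The infimum is over all estimators. Derivatives are taken inside $\Omega$, so members of $\mathcal F$ may differ sharply on the two sides of a narrow gap. We use the following conditions.

- **(C1)** $\Omega$ is bounded, open and connected, with $H<\infty$ holes.
- **(C2)** The locations and covariates are fixed. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.
- **(C3)** $\boldsymbol\beta\in\mathcal F$, where $L>0$, $m\ge1$ is an integer, $1\le q\le\infty$ and $mq>2$. If $H\ge1$, then $q>2$.

Condition (C1) allows slits, cusps, spirals and fractal boundaries. Condition (C2) allows clustered locations, empty regions and collinear covariates. In (C3), $mq>2$ makes point values meaningful. The case $q=\infty$ is the smoothness used by Mu et al. (2018), and $m=q=2$ corresponds to the thin-plate energy.

For $q=\infty$, let $\Pi(t)$ be the greedy partition for the worst-case bias

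$$e(I)=\sup_{\boldsymbol\beta\in\mathcal F}\operatorname{dist}_I(\boldsymbol\beta),\tag{2}$$

and let $N(t)$ be its number of blocks. This partition does not involve the responses.

**Theorem 1.** *Suppose that (C1)–(C3) hold with $q=\infty$. There is a constant $C$, depending only on $m$ and $p$, such that for every $n$,*

$$\mathcal R_n\le\sup_{\boldsymbol\beta\in\mathcal F}\frac1nE\|\hat{\boldsymbol\beta}_{\Pi(\sigma)}-\boldsymbol\beta\|^2\le(D_m+1)\frac{\sigma^2N(\sigma)}n\le C\Big(\mathcal R_n+\frac{H\sigma^2}n\Big).$$

Thus, on every simply connected domain, $N(\sigma)$ is the effective number of parameters and $\hat{\boldsymbol\beta}_{\Pi(\sigma)}$ is optimal up to a universal factor. No method tailored to a particular coastline or sampling pattern can improve on it by more than that factor.

The loss concerns the surface $\mathbf X^\top\boldsymbol\beta$, since (C2) does not make the separate coefficients identifiable. Suppose that the sites carry repeated observations, and that at each site the average of $\mathbf X_i\mathbf X_i^\top$ has eigenvalues in $[c_1,c_2]$ with $c_1>0$. Then $\|f\|^2$ lies between $c_1$ and $c_2$ times $\sum_i|f(\mathbf U_i)|^2$. In that case our results transfer to the mean squared error of the coefficients, with constants that also depend on $c_1$ and $c_2$.

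## 4 | PENALIZED PIECEWISE POLYNOMIAL ESTIMATORS

The partition $\Pi(\sigma)$ requires $m$ and $L$, and (2) may be hard to compute. Both difficulties disappear if the data choose the blocks, as in the dyadic CART of Donoho (1997).

Halve the ordered list of sites recursively, as evenly as possible. Call a partition *dyadic* if it is the set of leaves of a pruning of this tree. Fix a degree $d$, and let $\mathrm{RSS}(\Pi)$ be the residual sum of squares of the blockwise fit from $\mathcal P_{d+1}$. Let $\hat{\boldsymbol\beta}^*$ be the fit on a dyadic partition minimizing

$$\mathrm{RSS}(\Pi)+18D_{d+1}\sigma^2|\Pi|.\tag{3}$$

Cross-product matrices add from children to parents. For fixed $d$ and $p$, bottom-up pruning therefore solves (3) in $O(n)$ operations once the sites are sorted.

**Theorem 2.** *Suppose that (C1)–(C3) hold with $m\le d+1$. There is a constant $C$, depending only on $d$, $q$ and $p$, such that*

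$$\sup_{\boldsymbol\beta\in\mathcal F}\frac1nE\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|^2\le C\log(2n)\Big(\mathcal R_n+\frac{H\sigma^2}n\Big).$$

The estimator uses none of $m$, $q$ and $L$. On simply connected domains the theorem includes the inhomogeneous classes with $q<2$. For such classes, linear smoothers lose a power of $n$ even in classical settings (Donoho & Johnstone, 1998).

## 5 | A TEST FOR NONSTATIONARITY

Consider the null hypothesis that all coefficients are constant. Measure the departure from it by

$$\Delta^2(\boldsymbol\beta)=\min_{\mathbf b\in\mathbb R^{p+1}}n^{-1}\|\boldsymbol\beta-\mathbf b\|^2 .$$

As in Mu et al. (2018), we compare two residual sums of squares. Take $q=\infty$ and put

$$N_*=\min\{N\in\mathbb N:N\ge1,\ N(\sigma N^{-1/4})\le N\}.$$

Let $\mathrm{RSS}_0$ come from linear regression and $\mathrm{RSS}_1$ from the fit on $\Pi(\sigma N_*^{-1/4})$. Under the null hypothesis, $T_n=(\mathrm{RSS}_0-\mathrm{RSS}_1)/\sigma^2$ has a $\chi^2_k$ distribution, where $k$ is the difference of the ranks. We reject when $T_n$ exceeds its upper $\alpha$ quantile.

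**Theorem 3.** *Suppose that (C1)–(C3) hold with $q=\infty$, and let $0<\alpha<1/3$. There are constants $c,C>0$, depending only on $m$, $p$ and $\alpha$, with the following properties.*

*(a) The test has level $\alpha$. Its power is at least $1-\alpha$ at every $\boldsymbol\beta\in\mathcal F$ with $\Delta^2(\boldsymbol\beta)\ge C\sigma^2\sqrt{N_*}/n$.*

*(b) If $N_*\ge C(H+1)$, every test of level $\alpha$ has power at most $2\alpha$ at some $\boldsymbol\beta\in\mathcal F$ with $\Delta^2(\boldsymbol\beta)\ge c\sigma^2\sqrt{N_*}/n$.*

## 6 | EXAMPLES

In both examples $p=0$, $q=\infty$ and $\sigma=1$.

### 6.1 | The price of ignoring the boundary

No estimator that ignores the domain can satisfy the bound in Theorem 1 for $m\ge2$. The argument is familiar from edge estimation on grids (Korostelev & Tsybakov, 1993).

**Proposition 1.** *Let $m\ge2$, $L=1$ and $n=k^2$ with $k\ge3$ odd. There are $n$ sites and a finite family of simply connected domains containing them such that $\mathcal R_n\le Cn^{-m/(m+1)}$ on each domain. Every estimator that is the same for all these domains has maximal risk at least $cn^{-1/2}$ on one of them. The constants depend only on $m$.*

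### 6.2 | The price of holes

A domain with many holes can impose long-range constraints on smooth functions. In the next example, functions with bounded second derivatives are forced to be nearly additive in the two coordinates.

**Proposition 2.** *Let $m=2$ and $k\ge2$. There are a polygonal domain with $H=2k(k-1)$ holes, $n=4k^2$ sites and $L>0$ such that $n\mathcal R_n\le2k+2$, while*

$$\sup_{\beta\in\mathcal F}E\|\hat\beta_\Pi-\beta\|^2\ge3k^2$$

*for every fixed partition $\Pi$ of the sites.*

Hence the term $H\sigma^2/n$ in Theorem 1 has the right order in the worst case, however the partition is designed.

## 7 | CONCLUDING REMARKS

On a simply connected domain, one ordering of the sites retains enough of the geometry for optimal smoothing. It depends on neither the covariates nor the smoothness class, and it reduces the spatial problem to cutting a list into intervals.

The results have limits. The constants are universal but are not optimized, and we make no claim about numerical performance. The operation count excludes computing the conformal maps. We have not treated prediction at unobserved locations, dependent errors, tests for a single coefficient, or $q\le2$ on domains with holes. We do not know whether the logarithm in Theorem 2 can be removed by an equally fast method.

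## SUPPORTING INFORMATION

Write $|f|_A=|f|_{m,q,A}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$, $q$ and $p$. A *polynomial* is an element of $\mathcal P_m$. The open disc with center $z$ and radius $r$ is $B(z,r)$, and $\lambda B$ is the concentric dilate of a disc $B$.

We use three standard facts, the first two for all $1\le q\le\infty$.

- **Poincaré inequality.** Let $A$ be a union of boundedly many discs with radii in $[c,C]$. Link two discs when their intersection contains a disc of radius $c$, and suppose that the resulting graph is connected. Then some polynomial $P$ satisfies $\|f-P\|_{W^{m,q}(A)}\le C|f|_A$. This follows from the inequality on one disc by comparing polynomials on the overlaps.
- **Extension.** For a disc $D$ with radius in $[c,C]$, there is an extension operator $W^{m,q}(D)\to W^{m,q}(\mathbb R^2)$ of norm at most $C$ (Stein, 1970, Chapter VI).
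- **Distortion.** The univalent maps on $\mathbb H$ with $\varphi(\mathrm i)=0$ and $|\varphi'(\mathrm i)|=1$ form a compact family under locally uniform convergence, as do normalized univalent maps on a disc. The distance from $\varphi(z)$ to $\partial\varphi(\mathbb H)$ lies between $\frac12$ and $2$ times $\operatorname{Im}z\,|\varphi'(z)|$ (Pommerenke, 1992, Chapter 1).

### S1 | Splitting across a conformal annulus

Let $\varphi:\mathbb H\to G$ be conformal, with $G$ bounded. In the statement of Lemma 1 and in Section S2, a planar set $A$ stands for $\varphi(A\cap\mathbb H)$ whenever a function on $G$ is restricted to it. Derivatives and polynomials always refer to the coordinates of $G$. Put $K=30$.

**Lemma 1.** *Let $B$ be a disc centered in $\mathbb H$, and let $|f|_G<\infty$. Then $f=\Gamma_Bf+\Theta_Bf$, with both terms in $W^{m,q}_{\rm loc}(G)$, where $\Gamma_Bf$ vanishes off $KB$, $\Theta_Bf$ is a polynomial on $B$, and*

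$$|\Gamma_Bf|_{KB\setminus B}\le C|f|_{KB\setminus B}.$$

*Consequently,*

$$|\Gamma_Bf|_G\le C|f|_{KB},\qquad|\Theta_Bf|_A\le C|f|_{A\setminus B}\quad\text{for }A\supset KB.\tag{S1}$$

*Proof.* Write $B=B(z_0,r)$. It suffices to construct $g$ that equals $f$ on $B$, equals a polynomial $P$ off $KB$, and satisfies $|g|_{KB\setminus B}\le C|f|_{KB\setminus B}$. Then $\Gamma_Bf=g-P$ works. The assertion is unchanged by translations and dilations of $G$.

Suppose first that $\operatorname{Im}z_0\ge4r$. Dilate $G$ so that $r|\varphi'(z_0)|=1$. Let $\psi$ be a standard cutoff equal to 1 on $\frac54B$ and 0 off $\frac74B$. By distortion on $4B$, the derivatives of $\eta=\psi\circ\varphi^{-1}$ up to order $m$ are bounded by $C$. The image of the closed ring between $\frac54B$ and $\frac74B$ is connected, has diameter at most $C$, and lies at distance at least $c$ from the complement of $\varphi(2B\setminus B)$. Cover it by small discs and take $P$ from the Poincaré inequality. By Leibniz's rule, $g=P+\eta(f-P)$ has the required properties.

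Now suppose that $\operatorname{Im}z_0<4r$. Then

$$B\subset B(\operatorname{Re}z_0,5r),\qquad B(\operatorname{Re}z_0,25r)\subset KB.$$

After an affine change of $\mathbb H$, it is enough to pass from $f$ to $P$ across

$$\mathbb A=\{z\in\mathbb H:1<|z|<5\}.$$

Normalize so that $\varphi(\mathrm i)=0$ and $|\varphi'(\mathrm i)|=1$, and write $\delta(w)=\operatorname{dist}(w,\partial G)$.

*Step 1. There is an absolute $\varepsilon_0>0$ such that every connected $T\subset G$ of diameter at most $\varepsilon_0$ that meets $\varphi(\{2\le|z|\le4\})$ lies in $\varphi(\mathbb A)$.*

This is the classical length–area argument. If $T$ leaves $\varphi(\mathbb A)$, then $\varphi^{-1}(T)$ meets the semicircle $|z|=\rho$ for all $\rho\in(1,2)$ or for all $\rho\in(4,5)$. Fix $w_0\in T$. Let $v$ equal 1 on $B(w_0,\varepsilon_0)$, vanish off $B(w_0,\sqrt{\varepsilon_0})$, and be linear in $\log|w-w_0|$ in between. Its Dirichlet integral is $4\pi/\log(1/\varepsilon_0)$.

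By distortion, the images of these semicircles have diameter at least $c$. For small $\varepsilon_0$, the function $v\circ\varphi$ therefore takes both values 0 and 1 on each semicircle. Cauchy–Schwarz gives $\int_{|z|=\rho}|\nabla(v\circ\varphi)|^2ds\ge1/(\pi\rho)$. Integrating in $\rho$ and using conformal invariance,

$$4\pi/\log(1/\varepsilon_0)\ge\pi^{-1}\log(5/4).$$

This fails for small $\varepsilon_0$.

*Step 2. For each $\varepsilon>0$ there is $y_\varepsilon>0$, independent of $\varphi$, such that each rectangle $\{2\le\pm\operatorname{Re}z\le3,\ y_\varepsilon\le\operatorname{Im}z\le1\}$ contains a point $z_\pm$ with $\delta(\varphi(z_\pm))\le\varepsilon$.*

Otherwise, compactness gives a univalent limit $\varphi_\infty$ with $|1/\varphi_\infty'(z)|\le2\operatorname{Im}z/\varepsilon$ on one of these rectangles, extended down to the real axis. By Schwarz reflection, $1/\varphi_\infty'$ extends analytically across a real interval and vanishes there. It is then identically zero, which is impossible.

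*Step 3. A separating curve.*

Let $c_0>0$ be an absolute lower bound for $\delta\circ\varphi$ on $\mathrm i[1,5]$. Apply Step 2 with $\varepsilon=\min(\varepsilon_0/6,c_0/3)$. Join $z_-$ to $z_+$ by moving vertically to height 2, then horizontally, then vertically down. This path lies in a fixed compact subset of $\mathbb H\cap\{2\le|z|\le4\}$. Its image $\gamma_0$ has length at most $C$, and $\delta\ge c$ on $\gamma_0$.

Put $w_\pm=\varphi(z_\pm)$, $\delta_\pm=\delta(w_\pm)\in[c,\varepsilon]$ and $D_\pm=B(w_\pm,\delta_\pm)$. Choose $a_\pm\in\partial G\cap\partial D_\pm$. Let $T_\pm$ be the component of $G\cap B(a_\pm,3\delta_\pm)$ that contains $D_\pm$.

Step 1 gives $T_\pm\subset\varphi(\mathbb A)$. Since $\delta<c_0$ on $T_\pm$, its preimage misses the imaginary axis and lies in $\{\pm\operatorname{Re}z>0\}$. In particular, $T_+$ and $T_-$ are disjoint.

Let $\gamma$ be the union of $\gamma_0$ and the straight segments $[w_\pm,a_\pm)$. Its preimage is a curve in $\mathbb A$ whose ends approach the real axis on opposite sides of the origin. Every path in $\mathbb H$ from $\{|z|\le1\}$ to $\{|z|\ge5\}$ must cross it. Hence the component $O$ of $G\setminus\gamma$ containing $\varphi(\{|z|\le1\})$ misses $\varphi(\{|z|\ge5\})$.

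*Step 4. Gluing.*

Choose an absolute $\kappa>0$ with $6\kappa\le\varepsilon_0$ and $\delta\ge5\kappa$ on $\gamma_0$. Let $\mathcal N=\{w:\operatorname{dist}(w,\gamma_0)<2\kappa\}$. The discs of radius $3\kappa$ centered at a maximal $\kappa$-separated subset of $\gamma_0$ cover $\mathcal N$. By Step 1 they lie in $\varphi(\mathbb A)$. The Poincaré inequality for these discs together with $D_\pm$ gives a polynomial $P$ with

$$\|f-P\|_{W^{m,q}(\mathcal N\cup D_+\cup D_-)}\le C|f|_{\varphi(\mathbb A)}.\tag{S2}$$

Let $F_\pm$ be the extension of $f-P$ from $D_\pm$ to the plane. Let $\chi_\pm$ be a standard cutoff equal to 1 on $B(a_\pm,2\delta_\pm)$ and compactly supported in $B(a_\pm,3\delta_\pm)$. Define

$$\Phi=P+\mathbf 1_{T_+}\chi_+F_++\mathbf 1_{T_-}\chi_-F_- .$$

The relative boundary of $T_\pm$ in $G$ lies on $\partial B(a_\pm,3\delta_\pm)$, near which $\chi_\pm$ vanishes. Therefore

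$$\|\Phi-P\|_{W^{m,q}(G)}\le C|f|_{\varphi(\mathbb A)}.\tag{S3}$$

Moreover, $\Phi=f$ on $D_\pm$ and $\Phi=P$ off $\varphi(\mathbb A)$.

On $\mathcal N$, let $\eta$ be the mollification of $\mathbf 1_O$ at radius $\kappa$. Elsewhere let $\eta=\mathbf 1_O$. Set

$$g=\Phi+\eta(f-\Phi).$$

We claim that $g=\Phi+\mathbf 1_O(f-\Phi)$ wherever $\operatorname{dist}(w,\gamma_0)>\kappa$. Indeed, suppose $\eta(w)\ne\mathbf 1_O(w)$ at such a point. Then $w\in\mathcal N$, and $w$ is within $\kappa$ of a point $w'$ on one of the straight segments. Since $\delta(w')\ge2\kappa$, we have $w\in B(w',\delta(w'))\subset D_\pm$, where $f=\Phi$.

It follows that $g$ is locally equal to $f$ or to $\Phi$ on $\{\operatorname{dist}(\cdot,\gamma_0)>\kappa\}$, including along the segments. On $\mathcal N$, the derivatives of $\eta$ up to order $m$ are bounded by $C$. These two open sets cover $G$. Thus $g\in W^{m,q}_{\rm loc}(G)$, and (S2) and (S3) give $|g|_{\varphi(\mathbb A)}\le C|f|_{\varphi(\mathbb A)}$. Finally, $g=f$ on $\varphi(\{|z|\le1\})$ and $g=P$ on $\varphi(\{|z|\ge5\})$. ∎

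### S2 | Disjoint perturbations in one chart

Call functions *disjoint* if no two of them are nonzero at the same point. The derivatives of a Sobolev function vanish almost everywhere on its zero set. The seminorm of a sum of disjoint functions is therefore the $\ell^q$ norm of their seminorms.

**Lemma 2.** *Let $I_1,\dots,I_J$ be disjoint intervals in a chart $G$, and let $\operatorname{dist}_{I_j}(f_j)>t>0$ and $|f_j|_G\le L$. Suppose that $q=\infty$ or that $f_1=\dots=f_J$. Then there are at least $cJ$ disjoint functions $g_\nu$ on $G$ such that each has norm at least $t$ on some $I_j$, and $|\sum_\nu g_\nu|_G\le CL$.*

*Proof.*

*Step 1. Separation.* Each $I_j$ has at least two sites, so the convex hull of $\tau(I_j)$ has positive length $\ell_j$. These hulls are disjoint. Put $E_j=\varphi^{-1}(I_j)$ and $\rho_j=6\sqrt{\ell_j}$. Choose $x_j\in E_j$ and let $B_j=B(x_j,\rho_j)$, so that $E_j\subset B_j$. Relabel so that $\rho_1\le\dots\le\rho_J$, and put $\Lambda=36K^2$.

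Suppose that $j>i$ and $E_j$ meets $\Lambda B_i$. The hull of $\tau(I_j)$ then contains an interval of length $\rho_i^2/36$ that $\mathfrak h$ maps into $(\Lambda+1)B_i$. Since $\mathfrak h$ preserves measure, at most $36\pi(\Lambda+1)^2$ indices $j$ can do this for a given $i$.

Color the indices from largest to smallest, giving $i$ a color different from all such $j$. Boundedly many colors suffice. Keep the largest color class. It has $J'\ge cJ$ members and satisfies

$$E_j\cap\Lambda B_i=\emptyset\qquad(i<j).\tag{S4}$$

*Step 2. Nesting.* In increasing order of $j$, let $V_j$ be the union of $2KB_j$ and all $V_i$, $i<j$, that meet $2KB_j$.

We claim that $V_j\subset3KB_j$. Suppose inductively that $V_i\subset3KB_i$ meets $2KB_j$. By (S4), $\Lambda\rho_i\le|x_i-x_j|\le5K\rho_j$. Hence $\operatorname{diam}V_i\le6K\rho_i<\rho_j$, which proves the claim.

Next, for $i<j$, either $V_i\cap V_j=\emptyset$ or $V_i\subset V_j$. If $V_i$ meets $2KB_j$, this is the definition. If $V_i$ meets a set $V_{i'}$ absorbed into $V_j$, then by induction one of $V_i,V_{i'}$ contains the other. Either way, $V_i\subset V_j$.

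The indices thus form a forest, in which the parent of $i$ is the least $j>i$ with $V_i\subset V_j$. Nodes that are unrelated by ancestry have disjoint sets. Call a node *unary* if it has exactly one child.

*Step 3. One function per leaf or unary node.* For a leaf $j$, put $h_j=\Gamma_{B_j}f_j$ and $Z_j=V_j$.

For a unary node $j$ with child $i$, put $Z_j=V_j\setminus V_i$ and $B'=3KB_i\supset V_i$. By (S4), $KB'$ misses $E_j$. Also $\Lambda\rho_i\le|x_i-x_j|\le3K\rho_j$, so $KB'$ has diameter at most $K\rho_j/2$. Define

$$h_j=\begin{cases}\Gamma_{B_j}f_j,&KB'\cap KB_j=\emptyset,\\ \Theta_{B'}\Gamma_{B_j}\Theta_{B'}f_j,&\text{otherwise.}\end{cases}$$

In the second case $KB'\subset2KB_j$, and (S1) gives

$$|h_j|_G\le C|\Theta_{B'}f_j|_{KB_j}\le C|f_j|_{2KB_j\setminus B'}.$$

In all cases the following hold:

1. $h_j$ vanishes off $V_j$.
2. On $E_j$, $h_j$ equals $f_j$ minus a polynomial.
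3. $|h_j|_G\le C|f_j|_{Z_j}$.
4. If $j$ is unary with child $i$, then $h_j$ is a polynomial on $V_i$.

The sets $Z_j$ are pairwise disjoint.

*Step 4. Cancellation.* Put $M=D_m+1$. Cut each maximal chain of unary nodes into groups of $M$ consecutive nodes, leaving fewer than $M$ unused. Consider a group $j_1,\dots,j_M$, where $j_{a+1}$ is the child of $j_a$, and let $j_{M+1}$ be the child of $j_M$.

On $V_{j_{M+1}}$, the functions $h_{j_a}$ are $M$ polynomials, so they are linearly dependent. Choose coefficients with $\max_a|\theta_a|=1$ such that $g=\sum_a\theta_ah_{j_a}$ vanishes there. Then $g$ vanishes off $\bigcup_{a\le M}Z_{j_a}$.

Fix $a$ with $|\theta_a|=1$. On $E_{j_a}$, the terms with $b<a$ are polynomials by property 4. The terms with $b>a$ vanish there, because $V_{j_b}\subset3KB_{j_b}$ misses $E_{j_a}$ by (S4). Hence $g$ equals $\pm f_{j_a}$ plus a polynomial on $E_{j_a}$, and $\|g\|_{I_{j_a}}>t$.

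Take one such $g$ for every group, and take $h_j$ for every leaf. These functions are disjoint. By property 3, the seminorm of their sum is at most $C$ times the $\ell^q$ norm of $(|f_j|_{Z_j})_j$. Under either hypothesis of the lemma, this is at most $CL$.

It remains to count. Suppose there are $l$ leaves and $b$ groups. There are fewer than $l$ branching nodes and at most $2l$ maximal unary chains. Thus $J'\le2l+Mb+2lM$, and $l+b\ge J'/(2M+2)$. ∎

### S3 | A cube in the parameter space

We first verify the claims about the charts. Removing the edge $[a_h,b_h]$ from the spanning tree divides the complementary components into two classes at distance $|a_h-b_h|$. No point of the complement can be closer than this to both endpoints. Hence $G_h\subset\Omega$.

Gilbert and Pollak (1968) proved that the open $60^\circ$–$120^\circ$ rhombi whose long diagonals are the edges of a Euclidean minimum spanning tree of a finite planar set are disjoint. To apply this, link the endpoints in each complementary component by finite chains of points of that component. Take the steps shorter than all distances between components. By Kruskal's algorithm, our segments belong to a minimum spanning tree of the resulting finite set. Thus $G_1,\dots,G_H$ are disjoint.

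The complement of $G_0$ in the sphere is connected. It can be built in tree order by attaching one segment or one component at a time, each at a single point. Janiszewski's theorem states that two closed sets with connected intersection do not jointly separate two points that neither separates (Pommerenke, 1992, Chapter 1). So $G_0$ is connected, and hence simply connected.

**Lemma 3.** *Assume (C1) and (C3). Let $e$ be given by (2) with $q=\infty$, or let $e(I)=\operatorname{dist}_I(\boldsymbol\beta)$ for one $\boldsymbol\beta\in\mathcal F$. Suppose that its greedy partition at level $t$ has $N$ blocks. Then there are $W\ge cN-C(H+1)$ disjoint functions $g_\nu$ on $\Omega$ such that*

$$\|g_\nu\|=ct,\qquad\sum_{\nu=1}^W\theta_\nu g_\nu\in\mathcal F\quad\text{for all }\theta\in[-1,1]^W,$$

*where $0<c\le1$.*

*Proof.* In each chart, append to the first, third, fifth, … block the first site of the following block, when there is one. This gives at least $(N-H-1)/2$ disjoint intervals with $e>t$. Each carries an $f_j\in\mathcal F$ with $\operatorname{dist}_{I_j}(f_j)>t$, so Lemma 2 applies in each chart.

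If $H=0$, this already gives functions on $\Omega$. If $H\ge1$, we use either the functions from $G_0$ or those from all the rhombi, according to which contain more intervals. We now transfer them to $\Omega$.

Let $A$ be one of the two triangles of $G_h\setminus[a_h,b_h]$ in the first case, and $G_h$ itself in the second. Since $q>2$, each function is $C^{m-1}$ on the closure of $A$. Suppose that its Taylor polynomial of degree $m-1$ at $a_h$ is nonzero. Then, on all but finitely many rays from $a_h$ into $A$, the function is nonzero near $a_h$. By disjointness, at most one function has this property. The same holds at $b_h$. After discarding at most $4H$ functions, all these Taylor polynomials vanish.

Let $r_h(w)=\operatorname{dist}(w,\{a_h,b_h\})$. For $v(0)=0$ and $kq>2$, Hardy's inequality states that

$$\int_0^R|v|^qr^{1-kq}\,dr\le C\int_0^R|v'|^qr^{1-(k-1)q}\,dr .$$

Iterating it along rays from $a_h$ and $b_h$ gives, for every remaining function $g$,

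$$\|r_h^{\,j-m}\nabla^jg\|_{L^q(A)}\le C|g|_A,\qquad0\le j\le m.\tag{S5}$$

For $q=\infty$, this is Taylor's formula.

In the first case, choose a cutoff $\zeta_h$ equal to 0 on $R_h(5^\circ)$ and 1 off $R_h(10^\circ)$. In the second, choose it equal to 1 on $R_h(10^\circ)$ and 0 off $R_h(20^\circ)$. In both cases it can be taken smooth away from the endpoints, with $|\nabla^j\zeta_h|\le Cr_h^{-j}$.

Multiply the functions from $G_0$ by $\prod_h\zeta_h$, or those from $G_h$ by $\zeta_h$, and extend by zero. The results lie in $W^{m,q}_{\rm loc}(\Omega)$ and remain disjoint. Their values at the sites of their own chart are unchanged. By (S5) and the disjointness of the rhombi, their seminorms grow by at most a constant factor.

We now have the required number of disjoint functions, each of norm at least $t$, whose sum has seminorm at most $C_1L$ for some constant $C_1\ge1$. Rescale each to have norm $ct$, where $c\le1/C_1$. ∎

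### S4 | Proofs of the theorems

Apply Lemma 3 with $t=\sigma$. The vectors $(\mathbf X_i^\top g_\nu(\mathbf U_i))_{i\le n}$ are orthogonal and have length $c\sigma\le\sigma$. Under the uniform prior on $\theta\in\{-1,1\}^W$, estimation splits into $W$ independent two-point Gaussian problems. Each has Bayes risk at least $c\sigma^2$, so $n\mathcal R_n\ge cW\sigma^2$. Also $n\mathcal R_n\ge\sigma^2$, because $\mathcal F$ contains every constant intercept. For either greedy partition in Lemma 3, it follows that

$$\sigma^2N\le C(n\mathcal R_n+H\sigma^2).\tag{S6}$$

*Proof of Theorem 1.* The fitted vector is an orthogonal projection of rank at most $D_mN(\sigma)$. Each block contributes squared bias at most $\sigma^2$. This proves the middle inequality, and (S6) proves the last. ∎

*Proof of Theorem 2.* We use the following theorem of Birgé and Massart (2001). Let $S_\lambda\subset\mathbb R^n$ be linear models, with weights $x_\lambda\ge0$ such that $\Sigma=\sum_\lambda e^{-x_\lambda}<\infty$. Suppose that

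$$\operatorname{pen}(\lambda)\ge2\sigma^2\big(\sqrt{\dim S_\lambda}+\sqrt{2x_\lambda}\big)^2 .$$

Then the penalized least-squares estimator of a Gaussian mean $\mu$ has quadratic risk at most an absolute constant times

$$\min_\lambda\{\operatorname{dist}^2(\mu,S_\lambda)+\operatorname{pen}(\lambda)\}+\sigma^2(1+\Sigma).$$

There are at most $4^k$ dyadic partitions with $k$ blocks. The weights $x_\Pi=2|\Pi|$ therefore give $\Sigma<2$, and the penalty in (3) meets the requirement.

Fix $\boldsymbol\beta\in\mathcal F$. Let its greedy partition for $e(I)=\operatorname{dist}_I(\boldsymbol\beta)$ at level $\sigma$ have $N$ blocks. Split every node of the halving tree that straddles a boundary between these blocks. Each boundary is straddled by at most $\lceil\log_2n\rceil$ nodes. The result is a dyadic refinement with at most $N\log_2(2n)$ blocks and squared bias at most $N\sigma^2$. Hence

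$$E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|^2\le CD_{d+1}\sigma^2N\log(2n).$$

Now apply (S6). ∎

*Proof of Theorem 3.* Here the constants may also depend on $\alpha$.

(a) The level follows from the null distribution of $T_n$. Under $\boldsymbol\beta\in\mathcal F$, the squared bias of the blockwise fit is at most $N_*\cdot\sigma^2N_*^{-1/2}$. Thus $T_n$ is noncentral $\chi^2_k$, with $k\le D_mN_*$ and noncentrality

$$\lambda\ge n\Delta^2(\boldsymbol\beta)/\sigma^2-\sqrt{N_*}.$$

Its mean is $k+\lambda$ and its variance is $2k+4\lambda$. The critical value is at most $k+\sqrt{2k/\alpha}$. Chebyshev's inequality gives the stated power once $\lambda\ge C\sqrt{N_*}$.

(b) Put $N=N_*-1$ and $t=\sigma N^{-1/4}$. By minimality, $N(t)>N$. When $N_*\ge C(H+1)$, Lemma 3 gives a cube with $W\ge cN$ generators.

Divide the generators into groups of $p+2$. Each group has a combination, with largest absolute coefficient 1, that is orthogonal to the null model. Its norm is at least $ct$. Keep $W'$ such combinations, where $cN\le W'\le N$, and shrink each to norm $c't$.

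Every signed sum of them lies in $\mathcal F$ and has $n\Delta^2=W'c'^2t^2\ge c\sigma^2\sqrt{N_*}$. Give the signs a uniform prior, as in Ingster and Suslina (2003). The $\chi^2$ divergence of the mixture from the law under $\boldsymbol\beta=0$ is

$$\cosh^{W'}(c'^2t^2/\sigma^2)-1\le e^{c'^4/2}-1 .$$

This is at most $\alpha^2$ for small $c'$. The total variation distance is then at most $\alpha$, so every level $\alpha$ test has average power at most $2\alpha$. ∎

### S5 | Proofs for the examples

Write $\mathbf u=(x,y)$.

*Proof of Proposition 1.* Use the sites $((i-\frac12)/k,(j-\frac12)/k)$, $1\le i,j\le k$. For $\theta\in\{-1,1\}^k$, let $s_\theta$ be the piecewise linear function that vanishes at the points $i/k$ and for $x\ge1$, and satisfies $s_\theta((i-\frac12)/k)=-\theta_i/(2k)$. Let $\Omega_\theta$ be $(0,2)\times(0,1)$ with the graph of $\frac12+s_\theta$ over $[0,\frac32]$ removed.

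Group the sites by squares of side $h=n^{-1/(2m+2)}$ and by their side of the slit. Any two sites in a group are joined in $\Omega_\theta$ by a path of length at most $Ch$. Integrating derivatives along these paths shows that a Taylor polynomial has error at most $Ch^m$ on each group. Hence

$$\mathcal R_n\le C\{h^{2m}+1/(nh^2)\}\le Cn^{-m/(m+1)}.$$

Let $\chi$ be smooth, equal to 1 on $[0,1]$ and 0 on $[\frac54,2]$. Let $\beta_\theta$ equal $c\chi(x)$ above the graph and 0 below it. For small $c$, it belongs to $\mathcal F$ on $\Omega_\theta$. Its values on the middle row are $c(1+\theta_i)/2$, and its values at other sites do not depend on $\theta$. An estimator that does not use $\theta$ faces $k$ independent two-point problems. Its average risk is at least $ck/n=cn^{-1/2}$. ∎

*Proof of Proposition 2.*

*The domain.* For small $\varepsilon$, take the panels

$$(i+\varepsilon,i+1-\varepsilon)\times(j+\varepsilon,j+1-\varepsilon),\qquad0\le i,j<k.$$

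Place a square hub of side $\varepsilon/10$ at each $v\in\{0,\dots,k\}^2$. Join it to each adjacent panel by a thin serpentine corridor inside $B(v,3\varepsilon)$. Choose the corridors disjoint, each with $J=\lceil\varepsilon^{-2}\rceil$ straight stretches of length $\varepsilon/10$ and total length at most $CJ\varepsilon$. The resulting domain has $4k^2-k^2-(k+1)^2+1=2k(k-1)$ holes.

Put four sites near the center of each panel, independently of $\varepsilon$. Call $(x-j)_+$ and $(y-j)_+$, $1\le j<k$, the *hinges*. Choose the sites so that no three are collinear, and so that for any four not all in one panel some hinge is not affine on them. These conditions hold generically. Indeed, if the line $x=j$ separates four sites, the determinant with rows $(1,x,y,(x-j)_+)$ is a nonzero polynomial in their coordinates, and likewise for $y=j$.

*The minimax risk.* Let $\beta\in\mathcal F$, and let $A_w$ be its affine Taylor polynomial at $w$. For fixed $v$, the function $w\mapsto A_w(v)$ has gradient $\nabla^2\beta(w)(v-w)$. Integrating from the center $w$ of a panel to an adjacent lattice point $v$ gives

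$$|A_w(v)-\beta(v)|\le CL(1+J\varepsilon^2)\le CL.$$

The mixed second difference of $\beta$ over each unit square is therefore at most $CL$ in absolute value. Summing,

$$|\beta(i,j)-\beta(i,0)-\beta(0,j)+\beta(0,0)|\le Ck^2L .$$

Also $|\beta-A_w|\le CL$ on the panel. So at every site, $\beta$ is within $Ck^2L$ of a function $a(x)+b(y)$, where $a$ and $b$ are continuous and piecewise linear with integer knots. These functions form a space of dimension $2k+1$. With $L=ck^{-3}$, projection on this space has total squared bias at most 1. Thus $n\mathcal R_n\le2k+2$ for all small $\varepsilon$.

*Partitions.* For each hinge, $\mathcal F$ contains a function equal to $cL/\varepsilon$ times that hinge on all panels. For $(x-j)_+$, use this formula everywhere except on the hubs centered on $x=j$ and their corridors. Use zero on those hubs and on their left corridors. On their right corridors use $(cL/\varepsilon)(x-j)\eta$, where $\eta$ rises smoothly from 0 at the hub to 1 at the panel, by $1/J$ along each straight stretch. The second derivatives are at most $C(cL/\varepsilon)/(J\varepsilon)\le L$.

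If a block of $\Pi$ contains four sites not all in one panel, its worst-case bias is at least a constant times $L/\varepsilon$. The constant depends only on the sites. For small $\varepsilon$, the squared bias then exceeds $3k^2$.

Otherwise every block has size $s\le4$, and its affine fit has rank $\min(s,3)\ge3s/4$. The total variance is then at least $3n/4=3k^2$. ∎
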